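\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ep}{\mathcal{E}_P}
\newcommand{\Mn}{\mathfrak{M}_n}
\newcommand{\GM}{\mathcal{G}^{\mathbf{CHOM}}}
\newcommand{\GH}{\mathcal{G}^{\mathbf{CH}}}
\newcommand{\HM}{\mathcal{H}^{\mathbf{CHOM}}}
\newcommand{\HH}{\mathcal{H}^{\mathbf{CH}}}
\newcommand{\NN}{\mathcal{F}^{\mathbf{NN}}_d}
\newcommand{\cL}{\mathcal{L}_{\kappa,\lambda}}
\newcommand{\cS}{\mathcal{S}_{\lambda,\Lambda}}
\newcommand{\cU}{\mathcal{U}_{\lambda,\Lambda}}
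\newcommand{\ball}{\mathscr{C}}
\newcommand{\bit}{\mathsf{bit}}
\allowdisplaybreaks

\title{Optimal Convergence Rates of Deep Neural Network Classifiers under Density Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary classification on $[0,1]^d$ when the Tsybakov noise condition holds with exponent $s$ and the conditional class probability is built from $q+1$ layers of maxima and H\"older-$\beta$ functions of $d_*$ variables. Put $\gamma=\beta(1\wedge\beta)^q$. Zhang, Shi and Zhou proved that the optimal excess 0-1 risk is of order $n^{-\frac{(s+1)\gamma}{d_*+(s+2)\gamma}}$, and asked what the rate becomes under the strong density assumption. We sharpen both halves of their theorem. If balls of radius $\varrho$ centered in the support of the inputs have mass at least of order $\varrho^\kappa$, then $d_*$ can be replaced by $\min\{d_*,\,\kappa-s(1\wedge\gamma)\}$. When this number is positive, ReLU networks trained with hinge loss attain the new rate up to a logarithmic factor. When it is negative, the optimal risk is exponentially small. The earlier theorem is the case $\kappa=\infty$. For $s>0$, $q\ge1$ and $2\le d_*<d$ we prove matching lower bounds, and we determine the optimal rate under the strong density assumption of Audibert and Tsybakov, with and without maxima. Finally, for $s(1\wedge\gamma)\le1$ the earlier lower bound holds even if the inputs are known to be uniformly distributed. This remains true without maxima once the dimension, width and depth are large in terms of $\beta$.
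\end{abstract}

\section{Introduction}

This paper concerns binary classification on $[0,1]^d$ by deep neural networks (DNNs) with the ReLU activation, and the way in which the distribution of the inputs affects the best possible rate of convergence.

We begin with the setting. Let $P$ be a distribution on $[0,1]^d\times\{-1,1\}$ with marginal $P_X$ and conditional class probability (CCP) function $\eta_P(x)=P(\{1\}|x)$. A measurable function $f$ predicts the label $\sgn f(x)$, and its excess 0-1 risk is
\[
\ep(f)=\int|2\eta_P-1|\,\mathbf 1\{\sgn f\ne\sgn(2\eta_P-1)\}\,\mathrm dP_X .
\]
For a set $\mathcal H$ of distributions, the minimax risk is $\Mn(\mathcal H)=\inf_{\hat f_n}\sup_{P\in\mathcal H}\E\,\ep(\hat f_n)$, where $\hat f_n$ ranges over estimators based on an i.i.d.\ sample $\{(X_i,Y_i)\}_{i=1}^n$ from $P$. A hinge ERM over a class $\mathcal F$ is a minimizer of $\sum_i(1-Y_if(X_i))_+$ over $f\in\mathcal F$.

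We keep the two assumptions of Zhang, Shi and Zhou \cite{ZSZ25}. The first is that $\eta_P$ is a composition of $q+1$ layers of width $K$, in which every component is a H\"older-$\beta$ function of $d_*$ variables with norm at most $r$, or the maximum of at most $d_\star$ variables. We write $\GM$ for this class, and $\GH$ for the subclass without maxima (Appendix \ref{app:def}). The second is the noise condition of Tsybakov \cite{Tsy04},
\begin{equation}\label{noise}
P_X\big(|2\eta_P-1|\le t\big)\le\alpha t^s\qquad\text{for all real }t\in(0,\tau].
\end{equation}
Throughout we put
\begin{equation}\label{exponents}
\gamma=\beta(1\wedge\beta)^q,\qquad b=1\wedge\gamma,\qquad \theta(a)=\frac{(s+1)\gamma}{a+(s+2)\gamma}.
\end{equation}
The main theorem of \cite{ZSZ25} (Theorems 2, 4 and 5 there) says that the minimax risk under these assumptions is of order $n^{-\theta(d_*)}$, and that a hinge ERM over ReLU DNNs attains $((\log n)^3/n)^{\theta(d_*)}$.

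The upper bound in that theorem uses no information about $P_X$. For $s>0$, the lower bound uses marginals whose density tends to zero with $n$ on the region where the label is hard to predict. For an ordinary H\"older class, Audibert and Tsybakov \cite{AT07} showed that excluding such marginals by a \emph{strong density assumption} improves the rate from $n^{-\theta(d)}$ to $n^{-\theta(d-s\beta)}$. Section 4 of \cite{ZSZ25} suggests that compositional models may enjoy a similar gain, and leaves the minimax rate open.

We study this question for three classes of marginals. Let $0<\lambda\le1\le\Lambda<\infty$ and $\kappa\in(0,\infty]$, and let $\ball(x,\varrho)=\{y\in[0,1]^d:\|y-x\|_\infty\le\varrho\}$.
\begin{itemize}
\item $\cL$ consists of the probability measures $\mu$ on $[0,1]^d$ with
\begin{equation}\label{mass}
\mu(\ball(x,\varrho))\ge\lambda\varrho^\kappa\qquad\text{for all }x\in\supp\mu,\ 0<\varrho<1.
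\end{equation}
This is a minimal mass condition of the kind used in \cite{GKM16}. It is vacuous for $\kappa=\infty$.
\item $\cS$ consists of the $\mu\in\mathcal L_{d,\lambda}$ that have a Lebesgue density with values in $[\lambda,\Lambda]$ on $\supp\mu$. Up to the values of the constants, this is the strong density assumption of \cite[Definition 2.2]{AT07}.
\item $\cU$ consists of the $\mu$ that have a density with values in $[\lambda,\Lambda]$ on the whole cube. This is the form of the strong density assumption displayed in \cite{ZSZ25}.
\end{itemize}
Thus $\Leb\in\cU\subset\cS\subset\mathcal L_{d,\lambda}$, where $\Leb$ is Lebesgue measure on the cube. For a class $\mathcal M$ of marginals, $\HM(\mathcal M)$ denotes the set of all $P$ that satisfy \eqref{noise} and have $P_X\in\mathcal M$ and $\eta_P\in\GM$. The set $\HH(\mathcal M)$ is defined in the same way from $\GH$.

The closest earlier results are those of \cite{ZSZ25} and \cite{AT07}. Rates for hinge-loss DNNs with a H\"older CCP function are due to Kim, Ohn and Kim \cite{KOK21}. Compositional classes were used in regression by Schmidt-Hieber \cite{SH20}, and models with maxima were analyzed in classification in \cite{KKW22,KL25,ZSZ24}. Nakada and Imaizumi \cite{NI20} showed that DNN regression adapts to the Minkowski dimension of the support, and Nagler and Langer \cite{NL26} recently combined this with compositional structure. The dimension in our rates is smaller than $\kappa$, because a classifier needs to be accurate only where $\eta_P$ is close to $1/2$. Other works, such as \cite{SN06,Mey23}, place assumptions directly on the decision boundary. We make no such assumption.

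Our contributions are the following.
\begin{itemize}
\item \textbf{A faster upper bound.} Under \eqref{mass}, the dimension $d_*$ in the rate of \cite{ZSZ25} can be replaced by $d_*\wedge(\kappa-sb)$ (Theorems \ref{thm:upper} and \ref{thm:vote}). The gain is a power of $n$ whenever $\kappa<d_*+sb$. The tool is an approximation theorem, Theorem \ref{thm:approx}, in which the noise condition reduces the size of the network.
\item \textbf{Optimality, and the rate under the strong density assumption.} Theorem \ref{thm:lower} shows that the new rate is optimal for every $\kappa\ge sb$. Over $\cS$, for $sb\le d$, the optimal rate is $n^{-\theta(d_*\wedge(d-sb))}$ with maxima and $n^{-\theta(d_*\wedge(d-s\gamma))}$ without them. So maxima, which do not affect the rate in \cite{ZSZ25}, can change the exponent here.
\item \textbf{A stronger lower bound.} For $sb\le1$, Theorem \ref{thm:uniform} proves the lower bound $n^{-\theta(d_*)}$ for the single marginal $\Leb$. Hence the gain suggested in \cite{ZSZ25} does not occur in this range. For $sb>1$, the risk over $\cU$ is exponentially small.
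\end{itemize}
The lower bounds assume $s>0$, $q\ge1$ and $2\le d_*<d$. For $\GH$ with $\beta>1$, Theorem \ref{thm:uniform} also needs $d$, $K$ and $q$ to be large in terms of $\beta$, and some condition of this kind is necessary.

Section \ref{sec:approx} states the approximation theorem. Sections \ref{sec:upper} and \ref{sec:lower} contain the upper and lower bounds, and Section \ref{sec:concl} lists what remains open. Definitions, proofs and a discussion of the size condition are in Appendices \ref{app:def}, \ref{app:proofs} and \ref{app:disc}.

\subsection{Conventions and Notations}

We write $\vee$ and $\wedge$ for maximum and minimum, and set $y_+=y\vee0$, $\sgn0=1$, $1^\infty=1$ and $t^\infty=0$ for $0\le t<1$. For a multi-index $u$, $|u|$ is its order. The parameters $d,q,K,d_*,d_\star,\beta,r,s,\alpha,\tau,\kappa,\lambda,\Lambda$ are fixed. Positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on them but not on $n$ or $P$. As in \cite{ZSZ25}, we assume $d_*\le d\wedge K$, and that $\alpha\ge1$ or $\tau<1$, since otherwise \eqref{noise} cannot hold. We always take the version of $\eta_P$ that lies in $\GM$. The covering number of $\mathcal F$ at radius $t$ in the uniform norm on $[0,1]^d$ is $\mathcal N(\mathcal F,t)$. The space $\NN(G,N,S,B,F)$ consists of the ReLU networks whose depth, width, number of nonzero parameters, largest parameter and uniform norm are at most $G,N,S,B,F$.

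\section{A Localized Approximation Theorem}\label{sec:approx}

In \cite{ZSZ25}, $\eta_P$ is approximated within $\delta$ on the whole cube, by a network with about $\delta^{-d_*/\gamma}$ parameters. The next theorem reproduces only the sign of $2\eta_P-1$, and its cost does not involve $d_*$ in the exponent.

\begin{theorem}\label{thm:approx}
Let $0\le sb<\kappa<\infty$. There is a constant $C$ with the following property. For $\delta\in(0,1/2]$ put $M=\delta^{-(\kappa-sb)/\gamma}$. Then there is a finite set
\[
\mathcal F_\delta\subset\NN\Big(C\log\frac1\delta,\ CM,\ CM\log\frac1\delta,\ 1,\ 1\Big),\qquad\log\#\mathcal F_\delta\le CM,
\]
such that for every $P\in\HM(\cL)$ some $f\in\mathcal F_\delta$ satisfies
\[
f(x)=\sgn(2\eta_P(x)-1)\qquad\text{for all }x\in\supp P_X\text{ with }|2\eta_P(x)-1|>\delta .
\]
\end{theorem}

The proof is in Appendix \ref{pf:approx}. We subdivide a dyadic cube only if $\eta_P$ comes close to $1/2$ at a nearby point of the support. By \eqref{noise} and \eqref{mass}, only $O(h^{-(\kappa-sb)})$ cubes of side $h$ are subdivided. Counts of this type are familiar from active learning \cite{Min12}. We then encode $\eta_P$ along the resulting tree by rounded Taylor coefficients, following ideas of Kolmogorov and Tikhomirov \cite{KT61} and of tree coding \cite{CDDD01}.

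The difficulty is that maxima make $\eta_P$ merely Lipschitz, however large $\beta$ is, so that $\eta_P$ itself has no useful Taylor expansion. We expand each smooth component at its own input, and show that a bounded number of bits per cube still suffices. The set $\mathcal F_\delta$ does not depend on the unknown support of $P_X$, and its entropy carries no logarithmic factor.

\section{Generalization Upper Bounds}\label{sec:upper}

Combining Theorem \ref{thm:approx} with the oracle inequality of \cite{ZSZ25} gives our main upper bound.

\begin{theorem}\label{thm:upper}
Let $0\le sb<\kappa\le\infty$ and $d_\sharp=d_*\wedge(\kappa-sb)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For suitable $G,N,S,B$, a hinge ERM $\hat f_n^{\mathbf{NN}}$ over $\NN(G,N,S,B,\infty)$ satisfies
\[
\sup_{P\in\HM(\cL)}\E\,\ep(\hat f_n^{\mathbf{NN}})\lesssim\Big(\frac{(\log n)^3}{n}\Big)^{\frac{(s+1)\gamma}{d_\sharp+(s+2)\gamma}}\qquad(n\ge2).
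\]
\item A hinge ERM $\hat f_n$ over a suitable finite set satisfies $\sup_{P\in\HM(\cL)}\E\,\ep(\hat f_n)\lesssim n^{-\theta(d_\sharp)}$.
\end{enumerate}
\end{theorem}

The proof, with the choice of $G,N,S,B$, is in Appendix \ref{pf:upper}. For $\kappa\ge d_*+sb$ the statement is that of \cite[Theorems 2 and 4]{ZSZ25}. For smaller $\kappa$, the same training procedure with a smaller network converges faster by a power of $n$.

For larger values of $s$, simple voting rules suffice. Both of the following are ReLU networks:
\[
\hat f_{n,h}(x)=\sum_{i=1}^nY_i\Big(1-\frac{\|x-X_i\|_\infty}{h}\Big)_+,\qquad\qquad\hat f_{n,\infty}(x)=\sum_{i=1}^nY_i .
\]

\begin{theorem}\label{thm:vote}
Let $\kappa<\infty$ and $s\in(0,\infty]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $sb=\kappa$ and $h=n^{-1/(\kappa+2b)}$, then $\E\,\ep(\hat f_{n,h})\lesssim n^{-\theta(0)}$ uniformly over $\HM(\cL)$.
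\item If $sb>\kappa$ and $h$ is a small enough constant, then $\E\,\ep(\hat f_{n,h})\le\mathrm e^{-cn}$ uniformly over $\HM(\cL)$.
\item If $sb>1$, then $\E\,\ep(\hat f_{n,\infty})\le\mathrm e^{-cn}$ uniformly over $\HM(\cU)$.
\end{enumerate}
\end{theorem}

The short proof is in Appendix \ref{pf:vote}. It adapts Lemma 3.1 and Propositions 3.4 and 3.7 of \cite{AT07}, and is included to complete the range of $s$.

Let us compare Theorem \ref{thm:upper} with local methods. Theorem 3.3 of \cite{AT07} states that, under the noise condition and the strong density assumption, a local polynomial classifier has excess risk $O(n^{-\beta'(s+1)/(2\beta'+d)})$ uniformly over CCP functions in a H\"older-$\beta'$ ball on $\R^d$. Functions in $\GM$ are in general only H\"older-$b$. For $\kappa=d$ this gives the rate $n^{-\theta((\beta\vee1)(\kappa-sb))}$, and the proof of Theorem \ref{thm:vote}(i) gives the same formula for every finite $\kappa$. So for $\beta\le1$, the rate in Theorem \ref{thm:upper} is the better of this rate and that of \cite{ZSZ25}, and the new point is that hinge-loss DNNs attain it. For $\beta>1$ and $0<\kappa-s<d_*$, it is strictly faster than both. For example, take $\beta=2$, $d_*=4$ and $s=2$, with inputs spread evenly over a three-dimensional surface, so that $\kappa=3$. Then \cite{ZSZ25} gives $n^{-1/2}$, local averaging gives $n^{-3/5}$, and Theorem \ref{thm:upper} gives $n^{-2/3}$.

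Without maxima, more smoothness survives. The class $\GH$ lies in a H\"older-$\gamma$ ball on $[0,1]^d$, and its members extend to $\R^d$ with bounded norm by Whitney's extension theorem. Hence \cite[Theorem 3.3]{AT07} and \cite[Theorem 4]{ZSZ25} together give, for $s<\infty$,
\begin{equation}\label{upperCH}
\Mn\big(\HH(\cS)\big)\lesssim n^{-\theta(d_*\wedge(d-s\gamma))}.
\end{equation}

\section{Minimax Lower Rates}\label{sec:lower}

In this section we assume
\begin{equation}\label{standing}
0<s<\infty,\qquad q\ge1,\qquad2\le d_*<d,\qquad d_\star\ge2 .
\end{equation}
Our first result shows that none of the exponents in Theorem \ref{thm:upper}, Theorem \ref{thm:vote}(i) and \eqref{upperCH} can be improved.

\begin{theorem}\label{thm:lower}
Assume \eqref{standing}. There are $r_0,\lambda_0,\Lambda_0>0$, depending only on the remaining parameters, such that the following hold for $r\ge r_0$, $\lambda\le\lambda_0$ and $\Lambda\ge\Lambda_0$.
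\begin{enumerate}[label=\textup{(\roman*)}]
\item If $sb\le\kappa$, then $\Mn(\HM(\cL))\gtrsim n^{-\theta(d_*\wedge(\kappa-sb))}$.
\item If $sb\le d$, then $\Mn(\HM(\cS))\gtrsim n^{-\theta(d_*\wedge(d-sb))}$.
\item If $sb\le d$, then $\Mn(\HH(\cS))\gtrsim n^{-\theta(d_*\wedge(d-s\gamma))}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf:lower}. In (iii), the number $d-s\gamma$ may be negative, and the optimal rate may then be faster than $1/n$. With maxima, it is never faster than $n^{-(s+1)/(s+2)}$ as long as $sb\le d$. When $d\ge d_*+s\gamma$, both rates equal that of \cite{ZSZ25}.

The marginals in the proof of Theorem \ref{thm:lower} have supports with many holes. One might therefore still hope for a gain when the density is bounded below on the whole cube. The next theorem rules this out.

\begin{theorem}\label{thm:uniform}
Assume \eqref{standing} and $sb\le1$. There is $r_0$, depending only on the remaining parameters, such that the following hold for $r\ge r_0$.
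\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Mn(\HM(\{\Leb\}))\gtrsim n^{-\theta(d_*)}$.
\item $\Mn(\HH(\{\Leb\}))\gtrsim n^{-\theta(d_*)}$, provided that $\beta\le1$ or
\begin{equation}\label{size}
d\wedge K\ge d_*+12\lceil\beta\rceil^2\quad\text{and}\quad q\ge9+4\lceil\log_2\beta\rceil .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf:uniform}. In \cite{ZSZ25}, a lower bound with uniform inputs is obtained only without a noise condition (Theorem 6 there). By Theorem \ref{thm:vote}(iii), the range $sb\le1$ cannot be enlarged.

The reason for (i) is simple. For an ordinary H\"older function of $d_*$ variables, a lower bound on the density guarantees that every part of the function is well observed. In a maximum $\Psi(x_1,\dots,x_{d_*})\vee\Upsilon(x_d)$, the term $\Upsilon$ can hide $\Psi$ outside a thin slab. Only the few observations in the slab then carry information about $\Psi$, just as if the density were small.

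Part (ii) with $\beta>1$ needs another idea, because a smooth component cannot switch off one of its arguments so abruptly. We place $\Psi$ near the end of the composition, let it vanish on a fine grid, and feed it with a map that sends every input outside a thin set onto the grid. The image of this map must come close to every cell while its H\"older norm stays bounded as the grid is refined. This is the behavior of the counterexamples to Sard's theorem of Whitney \cite{Whi35} and Kaufman \cite{Kau79}, which suggested our construction. What we add is a map of this kind that is composed of boundedly many smooth functions of two variables (Lemma \ref{lem:grid}).

Theorems \ref{thm:upper}--\ref{thm:uniform} and \eqref{upperCH} combine as follows.

\begin{corollary}\label{cor}
Assume \eqref{standing} and let $r$ be large enough. In the first three rows below, let also $1/\lambda$ and $\Lambda$ be large enough. In the stated range of $s$ the minimax risk is of exact order $n^{-\theta(a)}$, and for all larger $s$ it is at most $\mathrm e^{-cn}$.
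\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Model & Range & $a$\\
\hline
$\HM(\cL)$ & $sb\le\kappa$ & $d_*\wedge(\kappa-sb)$\\
$\HM(\cS)$ & $sb\le d$ & $d_*\wedge(d-sb)$\\
$\HH(\cS)$ & $sb\le d$ & $d_*\wedge(d-s\gamma)$\\
$\HM(\cU)$ & $sb\le1$ & $d_*$\\
$\HH(\cU)$, if $\beta\le1$ or \eqref{size} holds & $sb\le1$ & $d_*$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\section{Conclusion and Future Work}\label{sec:concl}

The rate of \cite{ZSZ25} is the endpoint $\kappa=\infty$ of a family of optimal rates, in which $d_*$ is replaced by $d_*\wedge(\kappa-sb)$. A lower bound on the mass of balls therefore helps when $\kappa$ is small or the noise is low. In high dimension, and for $sb\le1$, even uniform inputs do not improve the rate.

Several cases remain open. We have not determined the rate over $\HH(\cU)$ when $\beta>1$, $s\le1$ and \eqref{size} fails. Appendix \ref{app:disc} shows that it can then be faster than $n^{-\theta(d_*)}$. Our lower bounds do not cover $q=0$, $d_*=1$ or $d_*=d$. Finally, \cite{ZSZ25} also asks about the weaker noise condition that ignores the set $\{\eta_P=1/2\}$. Our lower bounds apply to it as they stand, but the proof of Theorem \ref{thm:upper} uses \eqref{noise} itself.

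\appendix
\numberwithin{equation}{section}

\section{Detailed Definitions of the Function Spaces}\label{app:def}

\subsection{Definition of $\NN(G,N,S,B,F)$}

A ReLU network of depth $l$ is a function $f(x)=W_l\sigma_{v_l}\cdots W_1\sigma_{v_1}W_0x$, where the $W_i$ are matrices and $\sigma_v(y)=(y-v)_+$ componentwise. Its parameters are the entries of the $W_i$ and $v_i$, and its width is the largest dimension of the $v_i$. A real-valued network on $\R^d$ lies in $\NN(G,N,S,B,F)$ if $l\le G$, its width is at most $N$, at most $S$ parameters are nonzero, all parameters lie in $[-B,B]$, and $|f|\le F$ on $[0,1]^d$.

\subsection{Definition of $\GM$ and $\GH$}\label{app:classes}

The H\"older-$\beta$ norm of a function $g$ on a cube is
\[
\max_{|u|<\beta}\sup|\mathrm D^ug|+\max_{|u|=\lceil\beta\rceil-1}\ \sup_{x\ne y}\frac{|\mathrm D^ug(x)-\mathrm D^ug(y)|}{\|x-y\|_2^{\beta+1-\lceil\beta\rceil}} .
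\]
The class $\GM$ of \cite{ZSZ24,ZSZ25} consists of the functions $g_q\circ\dots\circ g_0$, where $g_0$ is defined on $[0,1]^d$, the other layers are defined on $[0,1]^K$, $g_i$ takes values in $[0,1]^K$ for $i<q$, and $g_q$ is real-valued. Each component of each layer is either a function of $d_*$ of its arguments with H\"older-$\beta$ norm at most $r$ (a \emph{smooth component}), or the maximum of at most $d_\star$ of its arguments. In $\GH$ all components are smooth.

The restriction to unit cubes is only a normalization. Suppose a function is computed by at most $q+1$ layers of at most $K$ real-valued components, each reading at most $d_*$ values from the preceding layer. Suppose we have bounds for their H\"older-$\beta$ norms, on the unit cube for the first layer and on every bounded cube for the others. Rescale the range of each intermediate layer affinely into $[0,1]^K$, and pad with zero components and copying layers. This shows that the function lies in $\GH$ once $r$ exceeds a number that depends only on those bounds and on $q$, $d_*$ and $\beta$.

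\section{Proofs of Main Results}\label{app:proofs}

Every layer is H\"older continuous with exponent $1\wedge\beta$, and $(1\wedge\beta)^{q+1}=b$. Therefore
\begin{equation}\label{modulus}
|\eta(x)-\eta(y)|\le C\|x-y\|_\infty^b\qquad\text{for all }\eta\in\GM .
\end{equation}
For $s<\infty$, condition \eqref{noise} implies
\begin{equation}\label{noiseall}
P_X(|2\eta_P-1|\le t)\le\bar\alpha t^s\quad\text{for all }t>0,\qquad\text{where }\bar\alpha=\alpha\vee(\tau\wedge1)^{-s}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:approx}}\label{pf:approx}

Fix a representation $g_q\circ\dots\circ g_0$ for each $\eta\in\GM$. Its \emph{type} records which components are smooth, which are maxima, and which arguments each of them reads. There are at most $C$ types. For a smooth component $\iota$, let $g_\iota$ be its function on $[0,1]^{d_*}$, and let $z_\iota(x)\in[0,1]^{d_*}$ be the argument that it receives when the input is $x$. For $0<h\le1$ define the \emph{jet}
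\[
\mathcal J_h\eta(x)=\begin{cases}h^{-\gamma}\eta(x),&\beta\le1,\\[2pt]
\big(h^{|u|-\beta}(\mathrm D^ug_\iota)(z_\iota(x))\big)_{\iota,\ |u|<\beta},&\beta>1.\end{cases}
\]
This is a vector of bounded dimension, and $\|\mathcal J_1\eta(x)\|_\infty\le r\vee1$. Halving $h$ multiplies each coordinate by a fixed factor of at most $2^\gamma$. Recall that $\gamma=\beta$ when $\beta>1$. In that case the maps $z_\iota$ are $C$-Lipschitz.

\begin{lemma}\label{lem:jet}
Let $\eta,\eta'\in\GM$ have the same type, and suppose that $\|\mathcal J_h\eta(x)-\mathcal J_h\eta'(x)\|_\infty\le1$. Then for all $y\in\ball(x,2h)$,
\[
\|\mathcal J_h\eta(y)-\mathcal J_h\eta'(y)\|_\infty\le C\qquad\text{and}\qquad|\eta(y)-\eta'(y)|\le Ch^\gamma .
\]
\end{lemma}

\begin{proof}
For $\beta\le1$ this follows from \eqref{modulus}. Let $\beta>1$. We show by induction on the layer that the outputs of corresponding components of $\eta$ and $\eta'$ differ by at most $Ch^\beta$ throughout $\ball(x,2h)$. The inputs to the first layer agree, and a maximum does not increase the difference.

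Consider a smooth component $\iota$, and put $\Delta=z_\iota(y)-z_\iota(x)$ and $\Delta'=z'_\iota(y)-z'_\iota(x)$. Both are $O(h)$. The induction hypothesis at $x$ and $y$ gives $\Delta-\Delta'=O(h^\beta)$. For $|u|<\beta$, Taylor's formula gives
\[
\mathrm D^ug_\iota(z_\iota(y))=\sum_{w:\,|u+w|<\beta}\mathrm D^{u+w}g_\iota(z_\iota(x))\frac{\Delta^w}{w!}+O(h^{\beta-|u|}),
\]
and the same holds with primes. By the hypothesis on the jets, the terms with index $w$ in the two expansions differ by at most
\[
h^{\beta-|u|-|w|}|\Delta^w|+r|\Delta^w-(\Delta')^w|\le Ch^{\beta-|u|}.
\]
This bounds the coordinates of the jet that belong to $\iota$. The case $u=0$ completes the induction step, and the last layer gives the bound on $\eta-\eta'$.
\end{proof}

Given an integer $J\ge1$, call a network \emph{small} if it has width at most $C$, depth at most $CJ$, and all parameters in $[-1,1]$. It then has at most $CJ$ parameters. Since $y=y_+-(-y)_+$, boundedly many small networks can be composed or run in parallel, and the result is small. Maxima and minima of boundedly many numbers are small networks. So are affine maps with coefficients of size at most $2^{CJ}$, by repeated doubling.

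For every $m\ge1$ there is a $[0,1]$-valued network of depth $m+4$ and width $6$, with parameters in $[-1,1]$, that approximates $xy$ on $[0,1]^2$ within $2^{-m}$ (\cite[Lemma A.2]{SH20}, following \cite{Yar17}). Hence every polynomial of bounded degree with bounded coefficients is approximated on $[0,1]^{d_*}$ within $2^{-J\gamma}$ by a small network.

\begin{lemma}\label{lem:local}
For $\eta\in\GM$, $x\in[0,1]^d$ and $2^{-J}\le h\le1$, there is a small network $T$ with $|T-\eta|\le Ch^\gamma$ on $\ball(x,2h)$.
\end{lemma}

\begin{proof}
For $\beta\le1$ take the constant $\eta(x)$. For $\beta>1$, let $p_\iota$ be the Taylor polynomial of $g_\iota$ at $z_\iota(x)$ of degree $\lceil\beta\rceil-1$. Replace each $g_\iota$ by a small network $\tilde p_\iota$ that is within $h^\beta$ of $p_\iota$ on $[0,1]^{d_*}$. Keep the maxima, and truncate the outputs of all layers but the last to $[0,1]$. Let $y\in\ball(x,2h)$. If the argument $\tilde z$ received by $\tilde p_\iota$ is within $Ch^\beta$ of $z=z_\iota(y)$, then
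\[
|\tilde p_\iota(\tilde z)-g_\iota(z)|\le h^\beta+|p_\iota(\tilde z)-p_\iota(z)|+|p_\iota(z)-g_\iota(z)|\le C'h^\beta .
\]
Maxima and truncation do not increase the error, so induction on the layer proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $C_0$ be a constant valid in both lemmas, and put $A=4C_0+1$. Let $J$ be the least positive integer with $A2^{-J\gamma}\le\delta$, so that $2^J\asymp\delta^{-1/\gamma}$. For a dyadic cube $Q\subset[0,1]^d$ with side $h_Q$ and center $x_Q$, put $Q^*=\ball(x_Q,3h_Q/2)$.

\emph{Step 1: the tree.} Fix $P\in\HM(\cL)$ and write $\eta=\eta_P$. Call $Q$ \emph{active} if $Q^*$ contains a point $x\in\supp P_X$ with $|2\eta(x)-1|\le Ah_Q^\gamma$. Starting from $[0,1]^d$, split every active cube of side greater than $2^{-J}$ into its $2^d$ children, and repeat. The leaves of the resulting tree cover $[0,1]^d$.

Let $Q$ be active with side $h$, and let $x$ be as above. The ball $\ball(x,h/2)$ lies in $\ball(x_Q,2h)$ and has mass at least $\lambda(h/2)^\kappa$. On this ball $|2\eta-1|\le Ch^b$, by \eqref{modulus} and $\gamma\ge b$. A point belongs to at most $5^d$ of the sets $\ball(x_Q,2h)$. By \eqref{noiseall}, there are therefore at most $Ch^{-(\kappa-sb)}$ active cubes of side $h$. Summing over $h$ shows that the tree has at most $CM$ nodes.

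\emph{Step 2: the code.} Label each node $Q$ by the integer vector $\lfloor\mathcal J_{h_Q}\eta(x_Q)\rfloor$. The \emph{code} of $P$ consists of the type of $\eta$, the tree and the labels. A tree is determined by the breadth-first list of which nodes are split, so at most $2^{CM}$ trees occur. The root label takes at most $C$ values.

Suppose that two functions of the same type have the same label at $Q$, and let $Q'$ be a child of $Q$. By Lemma \ref{lem:jet}, their jets at $x_{Q'}$ at scale $h_Q/2$ differ by at most $2^\gamma C_0$. So, given the type and the label of its parent, the label of a node takes at most $C$ values. Hence at most $\mathrm e^{CM}$ codes occur.

\emph{Step 3: the network.} For each code that occurs, choose one distribution with this code, and let $\eta'$ be its CCP function. For each leaf $Q$, let $T_Q$ be the network given by Lemma \ref{lem:local} for $\eta'$, $x_Q$ and $h_Q$. Put
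\[
\varkappa_Q(x)=\Big(1-\frac{(\|x-x_Q\|_\infty-h_Q/2)_+}{h_Q}\Big)_+,\qquad
f_Q=(-\varkappa_Q)\vee\Big(\frac{2T_Q-1}{h_Q^\gamma}\wedge\varkappa_Q\Big).
\]
The function $\varkappa_Q$ equals $1$ on $Q$ and vanishes on $[0,1]^d\setminus Q^*$. Each $f_Q$ is a small network. Let $f$ be the sum of the $f_Q$ over all leaves, truncated to $[-1,1]$, and let $\mathcal F_\delta$ be the set of these functions, one for each code. Then $\mathcal F_\delta$ has the asserted cardinality and lies in the asserted network space.

Now let $P$ be any distribution with this code, and let $\eta=\eta_P$. For every leaf $Q$, the two lemmas give
\[
|(2T_Q-1)-(2\eta-1)|\le4C_0h_Q^\gamma\qquad\text{on }Q^*.
\]
Let $x\in\supp P_X$ satisfy $|2\eta(x)-1|>\delta$, and let $Q$ be a leaf with $x\in Q^*$. Either $Q$ is inactive or $h_Q=2^{-J}$. In both cases $|2\eta(x)-1|>Ah_Q^\gamma$, and hence $f_Q(x)=\varkappa_Q(x)\sgn(2\eta(x)-1)$. All other leaves contribute zero. Since $\sum_Q\varkappa_Q(x)\ge1$, we conclude that $f(x)=\sgn(2\eta(x)-1)$.
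\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

We quote three facts. Write $\ep^{\mathbf h}$ for the excess hinge risk. First, by \cite[Theorem B.1]{ZSZ25}, if $P$ satisfies \eqref{noise}, $\hat f_n$ is a hinge ERM over $\mathcal F$, and $Z=\log(3\vee\mathcal N(\mathcal F,1/n))$, then
\begin{equation}\label{oracle}
\E\,\ep(\hat f_n)\le C\Big\{\frac Zn+\Big(\frac Zn\Big)^{\frac{s+1}{s+2}}\Big\}+2\inf_{f\in\mathcal F}\ep^{\mathbf h}(f).
\end{equation}
Second, by \cite[Theorem A.1]{ZSZ24},
\begin{equation}\label{cover}
\log\mathcal N\big(\NN(G,N,S,1,\infty),1/n\big)\le(S+Gd+1)(2G+5)\log\big((1+N\vee d)(2G+2)n\big).
\end{equation}
Third, if $|f|\le1$, then $\ep^{\mathbf h}(f)=\int|f-\sgn(2\eta_P-1)|\,|2\eta_P-1|\,\mathrm dP_X$ by \cite[Theorem 2.31]{SC08}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $d_\sharp=d_*$, the claims are \cite[Theorems 2 and 4]{ZSZ25}. So let $d_\sharp=\kappa-sb<d_*$. We may assume that $n$ is large. By the third fact and \eqref{noiseall}, the function given by Theorem \ref{thm:approx} satisfies $\ep^{\mathbf h}(f)\le2\bar\alpha\delta^{s+1}$.

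For (i), take
\[
\delta=\Big(\frac{(\log n)^3}{n}\Big)^{\frac{\gamma}{d_\sharp+(s+2)\gamma}},\qquad G=C\log n,\qquad N=CM,\qquad S=CM\log n,\qquad B=1,
\]
with $C$ and $M=\delta^{-d_\sharp/\gamma}$ as in Theorem \ref{thm:approx}. Then $\NN(G,N,S,B,\infty)$ contains $\mathcal F_\delta$, and \eqref{cover} gives $Z/n\lesssim M(\log n)^3/n=\delta^{s+2}$.

For (ii), take $\delta=n^{-\gamma/(d_\sharp+(s+2)\gamma)}$ and $\mathcal F=\mathcal F_\delta$. Then $Z/n\lesssim M/n=\delta^{s+2}$.

In both cases \eqref{oracle} bounds the risk by $C\delta^{s+1}$, as claimed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vote}}\label{pf:vote}

\begin{proof}
Condition \eqref{noise} with $s=\infty$ implies \eqref{noiseall} for every finite exponent, so we may assume $s<\infty$. Put $\Delta=|2\eta_P-1|$.

Let $h\le1$, and let $x\in\supp P_X$ satisfy $\Delta(x)\ge C_1h^b$. By \eqref{modulus}, we can choose $C_1$ so that $2\eta_P-1$ stays within $\Delta(x)/2$ of its value at $x$ on $\ball(x,h)$. Put $k_i=(1-\|x-X_i\|_\infty/h)_+$, so that $\E k_i\ge\frac\lambda2(h/2)^\kappa$. The variables $\sgn(2\eta_P(x)-1)Y_ik_i$ are bounded by $1$, have mean at least $\Delta(x)\E k_i/2$, and have second moment at most $\E k_i$. Bernstein's inequality gives
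\begin{equation}\label{bern}
\mathbb P\big(\sgn\hat f_{n,h}(x)\ne\sgn(2\eta_P(x)-1)\big)\le\exp(-cnh^\kappa\Delta(x)^2).
\end{equation}

(i) Here $nh^\kappa=h^{-2b}$. Split the support into $\{\Delta\le C_1h^b\}$ and the sets $\{2^jC_1h^b<\Delta\le2^{j+1}C_1h^b\}$, $j\ge0$. By \eqref{noiseall} and \eqref{bern}, the risk is at most
\[
Ch^{b(s+1)}\Big(1+\sum_{j\ge0}2^{j(s+1)}\mathrm e^{-c4^j}\Big)\lesssim n^{-\frac{b(s+1)}{\kappa+2b}}=n^{-\theta(0)}.
\]

(ii) Suppose that $x\in\supp P_X$ and $\Delta(x)\le\varrho^b$ with $\varrho<1$. Then $\Delta\le C\varrho^b$ on $\ball(x,\varrho)$, so $\lambda\varrho^\kappa\le C\varrho^{sb}$. As $sb>\kappa$, this forces $\varrho\ge c$. Thus $\Delta\ge c$ on the support, and for a small constant $h$ the bound \eqref{bern} applies at every point of the support.

(iii) Suppose that $2\eta_P-1$ takes both signs. By continuity, it is positive on some ball in the cube and negative on a translate of this ball. Each segment joining a point of the first ball to its translate contains a zero of $\Delta$. By \eqref{modulus}, for small $t$ it contains a piece of length $ct^{1/b}$ on which $\Delta\le t$. Fubini's theorem gives $P_X(\Delta\le t)\ge c_Pt^{1/b}$ with $c_P>0$. This contradicts \eqref{noiseall} as $t\to0$.

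So $2\eta_P-1$ does not change sign, and the constant $\sgn\E Y_1$ has excess risk zero. Moreover $|\E Y_1|=\E\Delta(X_1)\ge\frac12(2\bar\alpha)^{-1/s}$ by \eqref{noiseall}. Hoeffding's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We first collect tools that also serve for Theorem \ref{thm:uniform}. The first is a version of Assouad's lemma (see \cite{Tsy09,AT07}) that allows cells of unequal mass.

\begin{lemma}\label{lem:assouad}
Let $\mu$ be a probability measure on $[0,1]^d$ and $\Xi$ a set with $m$ elements. For $\xi\in\Xi$ let $D_\xi\subset E_\xi$ be Borel sets, with the $E_\xi$ pairwise disjoint. For $\omega\in\{-1,1\}^\Xi$ let $P_\omega$ have marginal $\mu$ and CCP function $\eta_\omega$. Suppose that, whenever $\omega$ and $\omega'$ differ only at $\xi$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\eta_\omega=\eta_{\omega'}$ holds $\mu$-almost everywhere outside $E_\xi$;
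\item $|2\eta_\omega-1|\le1/2$ and $|\eta_\omega-\eta_{\omega'}|\le2\e$ on $E_\xi$;
\item $\omega_\xi(2\eta_\omega-1)\ge\e$ on $D_\xi$.
\end{enumerate}
Put $V=\sum_\xi\mu(D_\xi)$ and $W=\sum_\xi\mu(E_\xi)$, and suppose that $\mu(D_\xi)\le RV/m$ for all $\xi$. If $64R^2n\e^2W\le m$, then $\Mn(\{P_\omega\})\ge\e V/4$.
\end{lemma}

\begin{proof}
For $\omega,\omega'$ as above, the Kullback--Leibler divergence between $P_\omega$ and $P_{\omega'}$ is at most
\[
\int_{E_\xi}\frac{(\eta_\omega-\eta_{\omega'})^2}{\eta_{\omega'}(1-\eta_{\omega'})}\,\mathrm d\mu\le\frac{64}3\e^2\mu(E_\xi).
\]
By Pinsker's inequality, the two laws of the sample are within $4\e\sqrt{n\mu(E_\xi)}$ in total variation. By (c), $\mathcal E_{P_\omega}(f)\ge\e\sum_\xi\mu(D_\xi\cap\{\sgn f\ne\omega_\xi\})$. Average over $\omega$, pairing $\omega$ with $\omega'$ in the term with index $\xi$. The average risk of any estimator is then at least
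\[
\frac\e2\sum_\xi\mu(D_\xi)\Big(1-4\e\sqrt{n\mu(E_\xi)}\Big)\ge\frac{\e V}2\Big(1-4R\e\sqrt{nW/m}\Big)\ge\frac{\e V}4,
\]
where we used $\sum_\xi\sqrt{\mu(E_\xi)}\le\sqrt{mW}$.
\end{proof}

We use the lemma as follows. Suppose that for every large integer $J$ a model $\mathcal H$ contains such a family, with
\begin{equation}\label{scaling}
R\lesssim1,\qquad\e\asymp2^{-cJ},\qquad V\gtrsim\e^s,\qquad W/m\lesssim\e^{s+a_0/\gamma}
\end{equation}
for a fixed $a_0\ge-s\gamma$. Choose $J$ so that $n\e^{2+s+a_0/\gamma}$ lies between two small constants. Then $\Mn(\mathcal H)\gtrsim\e^{s+1}\asymp n^{-\theta(a_0)}$.

Put $\bar\beta=\beta\vee1=\gamma/b$, and write $[y]^b=\sgn(y)|y|^b$. All our CCP functions have the form $\eta=\frac12+\frac12[\psi]^b$ with $|\psi|\le1$. They involve a parameter $L\ge1$. To verify \eqref{noise}, it suffices to prove, for $J$ large in terms of $L$, that
\begin{equation}\label{check}
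\mu(|\psi|\le t)\le C(t/L)^{sb}\quad\text{for }0<t<1,\qquad\text{with $C$ independent of $L$, $J$ and $r$.}
\end{equation}
Indeed, fixing $L$ large then gives \eqref{noise} for $t<1$. If $1\le t\le\tau$, then $\alpha\ge1$ and \eqref{noise} is trivial. Once $L$ is fixed, $r_0$ and the constants in \eqref{scaling} may depend on it.

\begin{lemma}\label{lem:member}
Assume \eqref{standing}. Let $\Psi,\Upsilon:[0,1]^d\to[-1,1]$ each depend on at most $d_*$ coordinates and have H\"older-$\bar\beta$ norm at most $C$. If $r$ is large in terms of $C$, then $\frac12+\frac12[\Psi\vee\Upsilon]^b$ lies in $\GM$, and it lies in $\GH$ when $\beta\le1$.
\end{lemma}

\begin{proof}
If $\beta>1$, then $b=1$. Compute $(1+\Psi)/2$ and $(1+\Upsilon)/2$ in the first layer, copy them, and take their maximum in the last layer.

If $\beta\le1$, let $g(z)=\frac12+\frac12[2z-1]^\beta$, which is a H\"older-$\beta$ increasing map of $[0,1]$ to itself. The first layer computes $g((1+\Psi)/2)$ and $g((1+\Upsilon)/2)$. The intermediate layers apply $g$ to both values, and the last layer is $g(z_1\vee z_2)$. All these components are H\"older-$\beta$, and $\beta^{q+1}=b$.
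\end{proof}

Fix a smooth, odd, nondecreasing function $\Theta:\R\to[-1,1]$ with $\Theta(y)=y$ for $|y|\le1/2$ and $\Theta(y)=1$ for $y\ge1$. Then
\begin{equation}\label{Theta}
|\Theta(y)|\le t<1\quad\Longrightarrow\quad|y|\le2t .
\end{equation}
Fix also a smooth $\zeta:\R^{d_*}\to[0,1]$ that equals $1$ on $[0,1]^{d_*}$, is supported in $(-1,2)^{d_*}$, and has $1/2$ as a regular value. Write $\bar x=(x_1,\dots,x_{d_*})$. For $h=2^{-H}$ with $H\ge2$, a set $\Xi\subset4h\Z^{d_*}\cap[0,1)^{d_*}$ and $\delta>0$, put
\begin{equation}\label{Psi}
\Psi_\omega(x)=\delta\Big(-1+\sum_{\xi\in\Xi}(1+\omega_\xi)\,\zeta\Big(\frac{\bar x-\xi}h\Big)\Big).
\end{equation}
The terms of the sum have disjoint supports. Hence $|\Psi_\omega|\le\delta$, the H\"older-$\bar\beta$ norm of $\Psi_\omega$ is at most $C\delta h^{-\bar\beta}$, and $\Psi_\omega=\omega_\xi\delta$ where $\bar x\in\xi+[0,h]^{d_*}$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
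\emph{Step 1: parameters.} In parts (ii) and (iii) put $\kappa=d$. In part (i) we may assume $\kappa\le d_*+sb$, because $\cL$ increases with $\kappa$. We choose $a\in[0,d_*]$ and $p\ge1$ according to three cases.
\begin{itemize}
\item \emph{Case M:} parts (i) and (ii), and part (iii) with $\beta\le1$. Put $a=d_*\wedge(\kappa-sb)$ and $p=(\kappa-a)/(sb)$. In part (i) this gives $p=1$.
\item \emph{Case S1:} part (iii) with $\beta>1$ and $s\beta\le d$. Put $a=d_*\wedge(d-s\beta)$ and $p=(d-a)/s\ge\beta$.
\item \emph{Case S2:} part (iii) with $\beta>1$ and $d/\beta<s\le d$. Put $p=\lfloor d/s\rfloor<\beta$ and $a=d_*\wedge(d-ps)$.
\end{itemize}
For a large integer $J$, set
\[
H=\lfloor Jp/\bar\beta\rfloor,\qquad h=2^{-H},\qquad j_*=J\wedge H,\qquad\delta=L2^{-Jp-2},\qquad\e=(\delta/2)^b .
\]
Then $\delta h^{-\bar\beta}\le L$. Note that $H>J$ can occur only in Cases M and S1, and only if $a=d_*$.

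In Cases M and S1 put $\varphi(j)=aj$. In Case S2 put $\varphi(j)=aj+(a'-a)(j-Jp/\beta)_+$, where $a'$ is defined by
\[
a\,p/\beta+a'(1-p/\beta)=d-ps .
\]
We claim that $a\le a'\le d-1$. The first inequality holds because $a\le d-ps$. If $a=d-ps$, then $a'=a\le d-1$. Otherwise $a=d_*$, and $a'\le d-1$ is equivalent to $1+(d-1-d_*)p/\beta\le ps$. This follows from $1\le2ps/d$ and $1/\beta\le s/d$.

In every case $\varphi$ is convex with slopes in $[0,d-1]$, $\varphi(j)=aj$ for $j\le j_*$, and
\begin{equation}\label{profile}
\varphi(j)\le(\kappa-psb)j\quad\text{for }0\le j\le J,\qquad\text{with equality at }j=J.
\end{equation}
Let $e_l=\lfloor\varphi(l)\rfloor-\lfloor\varphi(l-1)\rfloor\in\{0,\dots,d-1\}$. Then $e_l\le d_*$ for $l\le j_*$.

\emph{Step 2: the marginal.} Write $x_{i,l}$ for the $l$-th binary digit of $x_i\in[0,1)$. Let $I_j=[2^{-j-1},2^{-j})$ for $0\le j<J$, and $I_J=[0,2^{-J-2})$. For $0\le j\le J$, let $A_j$ be the set of $x\in[0,1)^{d-1}\times I_j$ such that
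\begin{enumerate}[label=(D\arabic*)]
\item $x_{i,l}=0$ whenever $1\le l\le j$, $l\notin\{H-1,H\}$ and $e_l<i\le d-1$;
\item for every $i\le d_*$, the pair $(x_{i,H-1},x_{i,H})$ equals $(0,0)$ if $j\ge j_*$, and $(1,0)$ if $j<j_*$.
\end{enumerate}
Counting free digits shows that $A_j$ meets $\asymp2^{\varphi(j)}$ half-open dyadic cubes of side $2^{-j}$, and that $\Leb(A_j)\asymp2^{\varphi(j)-jd}$. We need two more properties. Let $x\in A_j$.
\begin{enumerate}[label=(P\arabic*)]
\item If $l\ge j$, then $A_j$ contains at least the fraction $4^{-d_*}$ of the dyadic cube of side $2^{-l-2}$ that contains $x$. Indeed, every point of this cube satisfies (D1) and has its last coordinate in $I_j$, while (D2) prescribes only $2d_*$ digits.
\item If $0\le l<j$, then some $x'\in A_l$ satisfies $\|x'-x\|_\infty\le2^{-l}$. To find it, move $x_d$ into $I_l$. If $l<j_*\le j$, also set the digit $H-1$ of $x_1,\dots,x_{d_*}$ to $1$. This moves them by $2^{1-H}\le2^{-l}$.
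\end{enumerate}

In parts (ii) and (iii), let $\mu$ be the uniform distribution on $\bigcup_jA_j$, which is a finite union of boxes. Since $\Leb(A_0)=4^{-d_*}/2$, its density lies in $[1,2\cdot4^{d_*}]$. In part (i), choose one point of $A_j$ in each dyadic cube of side $2^{-j}$ that meets $A_j$, and give it the weight $2^{-j\kappa}$. Do this for all $j$, and normalize to obtain $\mu$. The total weight is $\asymp1$ by \eqref{profile}.

In both situations, every $x\in A_j\cap\supp\mu$ satisfies $\mu(\ball(x,2^{1-l}))\ge c2^{-l\kappa}$ for all $l\ge0$. For $l\ge j$ this follows from (P1), or from the weight of $x$ itself. For $l<j$, first pass to $A_l$ by (P2). The bound extends to all points of the support by halving the radius. Thus $\mu\in\cL$ in part (i) and $\mu\in\cS$ in parts (ii) and (iii), provided $\lambda\le\lambda_0$ and $\Lambda\ge\Lambda_0$. By \eqref{profile},
\begin{equation}\label{masses}
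\mu(A_j)\asymp2^{\varphi(j)-j\kappa}\le2^{-jpsb},\qquad\mu(A_J)\asymp2^{-Jpsb}.
\end{equation}
None of these constants depends on $L$, $J$ or $r$.

\emph{Step 3: the CCP functions.} Let $\Xi$ be the set of $\xi\in4h\Z^{d_*}$ for which
\[
D_\xi=A_J\cap\{\bar x\in\xi+[0,h)^{d_*}\}
\]
is nonempty. By (D2) these sets partition $A_J$. They have equal mass, since the digits are constrained separately (in part (i), recall that $H\le J$). The point $\xi$ is determined by the digits $x_{i,l}$ with $i\le d_*$ and $l\le H-2$. Exactly $\lfloor a(H-2)\rfloor$ of these are free. This is clear if $H\le J$, and it holds for $H>J$ because then $e_l=a=d_*$. Hence $m\asymp2^{aH}$. With $\Psi_\omega$ from \eqref{Psi}, put $\eta_\omega=\frac12+\frac12[\psi_\omega]^b$, where
\[
\psi_\omega(x)=\begin{cases}\Psi_\omega(x)\vee\Theta\big(L(x_d-2^{-J-1})\big)&\text{in Case M},\\[2pt]
\Theta\big(\Psi_\omega(x)+Lx_d^p/2\big)&\text{in Cases S1 and S2}.\end{cases}
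\]
In Case M, $\eta_\omega$ lies in the required class by Lemma \ref{lem:member}. In the other cases, $x_d^p$ is H\"older-$\beta$ on $[0,1]$ because $p\ge\beta$ or $p$ is an integer. So $\eta_\omega$ is computed by two smooth layers, and it lies in $\GH$ by Appendix \ref{app:classes}.

Let $J$ be so large that $\delta^b\le1/4$. Consider first a point of $D_\xi$. In Case M the second term of the maximum is at most $-\delta$, so $\psi_\omega=\omega_\xi\delta$. In the other cases $Lx_d^p/2\le\delta/2$. So always $\omega_\xi\psi_\omega\ge\delta/2$ on $D_\xi$.

Consider next a point of $A_j$ with $j<J$. In Case M we have $L(x_d-2^{-J-1})\ge L2^{-j-2}\ge\delta$, so $\psi_\omega$ equals the second term and does not depend on $\omega$. In the other cases $Lx_d^p/2\ge L2^{-(j+1)p-1}\ge2\delta$. Altogether,
\[
|\psi_\omega|\ge\Theta\big(L2^{-(j+1)p-2}\big)\quad\text{on }A_j,\qquad0\le j\le J.
\]
By \eqref{Theta}, for $t<1$ the set $\{|\psi_\omega|\le t\}$ meets only those $A_j$ with $2^{-jp}\le2^{p+3}t/L$. Summing \eqref{masses} over these $j$ proves \eqref{check}.

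\emph{Step 4: conclusion.} We have $R=1$ and $V=\mu(A_J)\asymp\e^s$. Also $m\asymp\delta^{-a/\bar\beta}\asymp\e^{-a/\gamma}$.

In Case M take $E_\xi=D_\xi$. Step 3 gives (a)--(c) of Lemma \ref{lem:assouad}, and $W=V$. So \eqref{scaling} holds with $a_0=a$.

In Cases S1 and S2 take $E_\xi=\bigcup_{j\ge j_*}A_j\cap\{\bar x\in\xi+[0,h)^{d_*}\}$. On $A_j$ with $j<j_*$, (D2) gives $x_1\in4h\Z+[2h,3h)$, where all bumps in \eqref{Psi} vanish. This proves (a). On $E_\xi$ we have $x_d\le2^{-j_*}$, so for large $J$ the argument of $\Theta$ lies in $[-1/2,1/2]$. This proves (b), and (c) was shown in Step 3. In Case S1 we have $j_*=J$, so $W=V$ and \eqref{scaling} holds with $a_0=a$. In Case S2 we have $j_*=H$. The slopes of $\varphi$ are at most $d-1$, so \eqref{masses} gives $W\lesssim2^{(a-d)H}$. Hence $W/m\lesssim2^{-dH}\asymp\e^{d/\beta}$, and \eqref{scaling} holds with $a_0=d-s\beta=d_*\wedge(d-s\gamma)$.
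\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}\label{pf:uniform}

We begin with the singular map. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

\begin{lemma}\label{lem:grid}
Let $\ell\ge2$ and $J\ge1$ be integers, and put $k=2\ell^2+\ell+1$ and $h=2^{-kJ}$. There are smooth functions $\Pi:\R\to[0,\infty)$ and $\Phi_{\nu,i}:\R^2\to\R$, for $\nu\in\{1,2\}$ and $1\le i\le k$, whose derivatives of orders $0,\dots,\ell$ are bounded independently of $J$, with the following properties. For $y=(y_{\nu,i})\in[0,1]^{2k}$ put
\[
\rho(y)=\sum_{\nu,i}\Pi(y_{\nu,i}),\qquad U_\nu(y)=\sum_{i=1}^k\Phi_{\nu,i}\big(y_{\nu,i},\rho(y)\big).
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $y$, at least one of $U_1(y)$ and $U_2(y)$ lies in $h\Z$.
\item The set $\{\rho=0\}$ has Lebesgue measure at least $4^{-k}$. On it, $(U_1,U_2)$ takes values in $(h\Z\cap[0,1))^2$, and each value is taken on a set of measure at most $h^2$.
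\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le j\le J$ put
\[
\rho_j=2^{-(2\ell+1)j},\qquad\pi_j(t)=\sum_{i\in\Z}\chi\big(4^{j+1}(t-i2^{-j})\big).
\]
The function $\pi_j$ takes values in $[0,1]$. It equals $1$ within distance $4^{-j-1}/2$ of $2^{-j}\Z$, and it vanishes at distance $4^{-j-1}$ or more. Let $\bit_j:\R\to[0,1]$ be the convolution of the $j$-th binary digit function with the rescaled mollifier supported in $[-4^{-j-1}/2,\,4^{-j-1}/2]$. Then
\begin{equation}\label{digit}
\pi_j(t)<1\quad\Longrightarrow\quad\bit_j(t)\text{ is the $j$-th binary digit of }t.
\end{equation}
The derivatives of order $l\le\ell$ of $\pi_j$ and $\bit_j$ are at most $C4^{jl}$. Define
\[
\Pi(t)=\sum_{j=1}^J\rho_j\pi_j(t),\qquad\Phi_{\nu,i}(t,\rho)=\sum_{j=1}^J2^{-k(j-1)-i}\,\chi\Big(\frac{\nu\rho}{\rho_j}\Big)\,\bit_j(t).
\]
The derivatives of $\Pi$ up to order $\ell$ are at most $C\sum_j\rho_j4^{j\ell}=C\sum_j2^{-j}$. Since $4^j\le\rho_j^{-1}$, those of $\Phi_{\nu,i}$ are at most $C\sum_j2^{-kj}\rho_j^{-\ell}=C\sum_j2^{-j}$.

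(i) The factor $\chi(\nu\rho/\rho_j)$ lies in $\{0,1\}$ unless $\rho\in(\rho_j/(2\nu),\rho_j/\nu)$. These intervals are pairwise disjoint over all $(\nu,j)$, because $\rho_{j+1}\le\rho_j/4$. So for each $y$ there is a $\nu$ such that all the factors $\chi(\nu\rho(y)/\rho_j)$, $1\le j\le J$, lie in $\{0,1\}$. If the $j$-th factor is nonzero, then $\rho(y)<\rho_j$, and hence $\pi_j(y_{\nu,i})<1$ for all $i$. By \eqref{digit}, $\bit_j(y_{\nu,i})\in\{0,1\}$. Thus every term of $U_\nu(y)$ is a multiple of $h$.

(ii) The set $\{t\in[0,1]:\Pi(t)\ne0\}$ has measure at most $\sum_j2^j\cdot2\cdot4^{-j-1}\le1/2$. This gives the first claim. If $\rho(y)=0$, then all the factors $\chi$ equal $1$. By \eqref{digit}, $U_\nu(y)$ is then the number with $kJ$ binary digits obtained by interlacing the first $J$ digits of $y_{\nu,1},\dots,y_{\nu,k}$. So the value of $(U_1,U_2)$ prescribes $2kJ$ digits of $y$, which defines a set of measure $h^2$.
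\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Throughout, $\mu=\Leb$ and $J$ is large in terms of $L$.

\emph{Part (i), and part (ii) for $\beta\le1$.} Put
\[
h=2^{-J},\qquad\delta=Lh^{\bar\beta},\qquad w=(\delta/L)^{sb}=h^{s\gamma},\qquad\e=(\delta/2)^b\asymp h^\gamma .
\]
Since $sb\le1$, we have $Lw\ge\delta$. Let $\Xi=4h\Z^{d_*}\cap[0,1)^{d_*}$, and let $\Psi_\omega$ be given by \eqref{Psi}. Define
\[
\Upsilon(x)=\Theta(L(x_d-2w)),\qquad\psi_\omega=\Psi_\omega\vee\Upsilon,\qquad\eta_\omega=\tfrac12+\tfrac12[\psi_\omega]^b .
\]
Lemma \ref{lem:member} puts $\eta_\omega$ in the required class. Note that $\Upsilon\le-\delta$ for $x_d\le w$, and $\Upsilon\ge\delta$ for $x_d\ge3w$.

Because $1/2$ is a regular value of $\zeta$, the set $\{|2\zeta-1|\le t\}$ has measure at most $Ct$ for $t<1$. Summing over the cells gives $\Leb(|\Psi_\omega|\le t)\le C(1\wedge t/\delta)$ for all $t>0$. Suppose that $|\psi_\omega(x)|\le t<1$. If $\psi_\omega(x)=\Upsilon(x)$, then $|x_d-2w|\le2t/L$. Otherwise $x_d<3w$ and $|\Psi_\omega(x)|\le t$. As $\Psi_\omega$ does not depend on $x_d$,
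\[
\Leb(|\psi_\omega|\le t)\le\frac{4t}L+Cw\Big(1\wedge\frac t\delta\Big)\le4\Big(\frac tL\Big)^{sb}+Cw\Big(\frac t\delta\Big)^{sb}=(4+C)\Big(\frac tL\Big)^{sb}.
\]
This is \eqref{check}. Conditions (a)--(c) of Lemma \ref{lem:assouad} hold for
\[
D_\xi=\{\bar x\in\xi+[0,h]^{d_*},\ x_d\le w\},\qquad E_\xi=\{\bar x\in\xi+(-h,2h)^{d_*},\ \Upsilon<\delta\}.
\]
Here $R=1$, $V=4^{-d_*}w$, $W\le3w$ and $m=(4h)^{-d_*}$. So \eqref{scaling} holds with $a_0=d_*$.

\emph{Part (ii) for $\beta>1$.} Now $b=1$, $\gamma=\beta$ and $s\le1$. Apply Lemma \ref{lem:grid} with $\ell=\lceil\beta\rceil$, so that $h=2^{-kJ}$, and put
\[
\delta=Lh^\beta,\qquad w=h^{s\beta/\ell^2},\qquad\e=\delta/2 .
\]
By \eqref{size}, we can name $2k+\ell^2+d_*-1$ distinct coordinates of $x$ as
\[
y=(y_{\nu,i})\in[0,1]^{2k},\qquad v_1,\dots,v_{\ell^2},\qquad u_3,\dots,u_{d_*},\qquad z.
\]
Put $v=v_1+\dots+v_{\ell^2}$. Then $\Leb(v\le t)\le t^{\ell^2}$ for all $t>0$, and $\Leb(v\le t)=t^{\ell^2}/(\ell^2)!$ for $t\le1$. Complete the vector $u=(u_1,\dots,u_{d_*})$ by
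\[
u_\nu=U_\nu(y)+\frac h2\,\chi\Big(\frac vw\Big),\qquad\nu=1,2.
\]
Let $\Xi$ be the set of centers of the $m=h^{-d_*}$ dyadic cubes of side $h$ in $[0,1]^{d_*}$. Define
\[
\tilde\Psi_\omega(u)=\delta\sum_{\xi\in\Xi}\omega_\xi\prod_{i=1}^{d_*}\chi\Big(\frac{2(u_i-\xi_i)}h\Big),\qquad
\psi_\omega=\Theta\Big(\tilde\Psi_\omega(u)+\frac{\delta z}2+L(v-w)_+^\ell\Big),
\]
and $\eta_\omega=(1+\psi_\omega)/2$. We have $|\tilde\Psi_\omega|\le\delta$, and $\tilde\Psi_\omega(u)=0$ as soon as one coordinate of $u$ lies in $h\Z$. By Lemma \ref{lem:grid}(i),
\begin{equation}\label{hidden}
\tilde\Psi_\omega(u)=0\qquad\text{whenever }v\ge w.
\end{equation}

We first check that $\eta_\omega\in\GH$. Put $q_0=3+2\lceil\log_2\beta\rceil$, so that $2^{q_0}\ge8\ell^2\ge2k$. Copying values forward as needed, compute
\begin{enumerate}[label=\arabic*.]
\item in one layer, the $2k$ numbers $\Pi(y_{\nu,i})$;
\item in $q_0$ layers of pairwise additions, $\rho$ and $v$;
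\item in one layer, the numbers $\Phi_{\nu,i}(y_{\nu,i},\rho)$, $\frac h2\chi(v/w)$ and $\delta z/2+L(v-w)_+^\ell$;
\item in $q_0$ layers of pairwise additions, $u_1$ and $u_2$;
\item in one layer $\tilde\Psi_\omega(u)$, and in one more layer $\eta_\omega$.
\end{enumerate}
This uses $2q_0+4\le q+1$ layers. The width is at most
\[
4k+\ell^2+d_*-1=d_*+9\ell^2+4\ell+3\le d_*+12\ell^2\le K.
\]
Every component has at most two arguments, except $\tilde\Psi_\omega$, which has $d_*$. Their H\"older-$\beta$ norms on bounded cubes are bounded uniformly in $J$ and $\omega$. For $\Pi$ and $\Phi_{\nu,i}$ this is part of Lemma \ref{lem:grid}. For $h\chi(v/w)$ it holds because $s\beta\le\ell$ gives $h\le w^\ell$. The function $(v-w)_+^\ell$ has a Lipschitz derivative of order $\ell-1$. The norm of $\tilde\Psi_\omega$ is at most $C\delta h^{-\beta}=CL$. By Appendix \ref{app:classes}, $\eta_\omega\in\GH$ for $r\ge r_0$.

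Next we verify \eqref{check}. Let $0<t<1$ and $t'=t\vee\delta$, and suppose that $|\psi_\omega|\le t$. By \eqref{Theta}, $L(v-w)_+^\ell\le2t+\delta\le3t'$. This event does not involve $z$, and its measure is at most
\[
\big(w+(3t'/L)^{1/\ell}\big)^{\ell^2}\le C\big((\delta/L)^s+(t'/L)^\ell\big)\le C(t'/L)^s .
\]
Given all other coordinates, \eqref{Theta} also confines $z$ to an interval of length $1\wedge(8t/\delta)\le8(t/t')^s$. Multiplying the two bounds gives \eqref{check}.

Finally, put
\[
D_\xi=\{v\le w/2,\ \rho=0,\ \|u-\xi\|_\infty\le h/4\},\qquad E_\xi=\{v<w,\ \|u-\xi\|_\infty<h/2\}.
\]
Condition (a) of Lemma \ref{lem:assouad} follows from \eqref{hidden}. On $E_\xi$ we have $\psi_\omega=\tilde\Psi_\omega(u)+\delta z/2$, and on $D_\xi$ we have $\tilde\Psi_\omega(u)=\omega_\xi\delta$. This gives (b) and (c).

If $v\le w/2$ and $\rho=0$, then $(u_1,u_2)=(U_1+h/2,\,U_2+h/2)$ is the center of a grid square. The variables $y,v,u_3,\dots,u_{d_*}$ are independent, so Lemma \ref{lem:grid}(ii) gives
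\[
V\ge4^{-k}2^{-d_*}\Leb(v\le w/2),\qquad\Leb(D_\xi)\le h^{d_*}\Leb(v\le w/2).
\]
Thus we may take $R=4^k2^{d_*}$. Moreover $V\asymp W\asymp w^{\ell^2}=h^{s\beta}\asymp\e^s$ and $m\asymp\e^{-d_*/\beta}$. So \eqref{scaling} holds with $a_0=d_*$, and the proof is complete.
\end{proof}

\section{Further Discussion: The Size Condition in Theorem \ref{thm:uniform}}\label{app:disc}

Let $\beta>1$, $0<s\le1$ and $q\ge1$. A function in $\GH$ depends on at most $D=d\wedge Kd_*\wedge d_*^{q+1}$ coordinates. We show that the conclusion of Theorem \ref{thm:uniform}(ii) fails if $D<d_*+s\beta$.

If $P_X\in\cU$, then the marginal of any $D$ coordinates again has a density with values in $[\lambda,\Lambda]$. On one half of the sample, compute the $\{-1,1\}$-valued classifier of \cite[Theorem 3.3]{AT07} for each set of $D$ coordinates. For a set that contains the relevant coordinates, its excess risk is $O(n^{-\theta(D-s\beta)})$. On the other half, select among these $\binom dD$ classifiers by hinge ERM. The excess hinge risk of a $\{-1,1\}$-valued function is twice its excess 0-1 risk. So \eqref{oracle}, applied conditionally on the first half, gives
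\[
\Mn\big(\HH(\cU)\big)\lesssim n^{-\theta(D-s\beta)}+n^{-\theta(0)}.
\]
The right-hand side is $o(n^{-\theta(d_*)})$ when $D<d_*+s\beta$.

Hence, for fixed $d_*$ and $s$, the lower bound requires $q$ to be at least of order $\log\beta$, and $d$ and $K$ to be at least of order $\beta$. The depth in \eqref{size} therefore has the right order. We do not know whether $\beta^2$ can be reduced to $\beta$ in the condition on $d$ and $K$.

\end{document}
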